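# The worst-case precision of the R-distance is optimal, up to a constant factor, among linear circuits of limited width

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear analog network can guide an agent along the shortest paths of a graph. The agent climbs the signal $(\mathbf I-\gamma\mathbf A)^{-1}$, whose logarithm to base $\gamma$ is the R-distance of Jing and Meister. This signal fades exponentially with distance, so it must be read with high precision. Here we ask whether a better linear network could avoid that cost. We allow arbitrary real synapses along the edges, tuned to the graph, and many units per node. Consider unweighted graphs of degree at most $\Delta\ge 3$ and diameter at most $d$, with $d$ large, and let $0\le\varepsilon\le10^{-4}$. Greedy navigation along paths at most $1+\varepsilon$ times the shortest then requires, in the worst case,

$$\Theta\big(d\,\min\{d,1/\varepsilon\}\,\log\Delta\big)$$

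bits of precision, measured against the largest signal. The R-distance attains the upper bound. The lower bound holds on undirected graphs for every circuit with up to $\Delta^{cd}$ units per node, where $c>0$ is a small absolute constant. In particular, exact shortest paths cost $\Theta(d^2\log\Delta)$ bits, and in the worst case no tuning of such a circuit saves more than a constant factor.

## 1 Introduction

An animal or a robot heading for a goal has to make one decision at every junction: which way next? A simple solution is to compute a signal that grows toward the goal, and to step to the neighboring location where that signal is largest.

Jing and Meister [1] showed that a linear recurrent network supplies such a signal. The network has one unit per node, one synapse per edge, and a common gain $\gamma$. Its weakness is precision. Their sufficient condition for exact distances puts $\gamma$ near $\Delta^{-(d-1)}$, and the signal from a distant node can be as small as $\gamma^d$. The signals then span about $d^2\log\Delta$ bits. They also observed that greedy navigation, which only compares neighbors, often works with far less.

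One might blame the simplicity of the design. A brain or a chip could give each synapse its own strength, use inhibition to cancel redundant paths, and spend many neurons on each location. On trees, tuning does reduce the number of bits exponentially. Here we show that on general graphs it does not, as long as the number of units per node stays below $\Delta^{cd}$. In the worst case the untuned network of [1] is within a constant factor of the best such circuit, both for exact and for nearly shortest paths.

We begin by defining linear circuits and their precision. Then we find a precision that suffices for the R-distance. We will show on a small explicit graph how tuning can fail when each node has one unit, and go on to prove the matching lower bound for wide circuits. Finally we discuss earlier work and the limits of the result.

## 2 Linear circuits for navigation

All graphs are unweighted and strongly connected, with $N$ nodes, diameter at most $d$, and out-degree at most $\Delta$. As in [1], $A_{ij}=1$ if there is an edge from $j$ to $i$, and $D_{gj}$ is the distance from $j$ to $g$. Logarithms are to base 2.

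A **linear circuit of width $k$** places at most $k$ units at each node. Its synapses form a real matrix $\mathbf W$, which may connect any two units at the same node or at adjacent nodes, in either direction. We require only that $\mathbf I-\mathbf W$ be invertible. Each node $j$ has an input pattern $\vec p_j$ and a read-out pattern $\vec o_j$, both supported on its own units. The signal at node $j$ for the goal $g$ is

$$Z_{gj}=\vec o_g^{\,\top}(\mathbf I-\mathbf W)^{-1}\vec p_j ,\qquad\text{scaled so that } |Z_{gj}|\le1 \text{ for all } g,j. \tag{1}$$

All these parameters may depend on the entire graph. The **R-distance circuit** has $k=1$ and $\mathbf W=\gamma\mathbf A$. Its signal is a positive multiple of $\mathbf Y=(\mathbf I-\gamma\mathbf A)^{-1}$.

A **$\delta$-greedy walk** to $g$ moves from each node $i\neq g$ to any successor whose signal is within $\delta$ of the largest signal among the successors of $i$. It stops at $g$. These are the walks that can occur when every reading is off by at most $\delta/2$.

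We say that the circuit has **stretch $1+\varepsilon$ at $b$ bits** if, for all $i$ and $g$, every $2^{-b}$-greedy walk from $i$ arrives at $g$ within $(1+\varepsilon)D_{gi}$ steps. For $\varepsilon=0$ we call the circuit **exact** at $b$ bits.

Two examples show that the freedom in Eqn 1 matters.

**Example 2.1 (Tuning helps on trees).** On an undirected tree with $d\ge2$, let $\theta=1-1/d$, let $\mathbf K$ be the diagonal matrix of degrees, and put $\mathbf W=\theta\mathbf A-\theta^2(\mathbf K-\mathbf I)$. Direct multiplication confirms the known identity $(1-\theta^2)[(\mathbf I-\mathbf W)^{-1}]_{gj}=\theta^{D_{gj}}$ [2]. With this signal the correct successor leads by at least $\theta^{d-1}(1-\theta)>1/(ed)$. So the circuit is exact at $\log(ed)$ bits.

Now take the tree consisting of a center with nine leaves and a tail of $d-1$ further nodes, where $d\ge3$. The series for $\mathbf Y$ converges only if $\gamma<1/3$. Put the goal at the center, and let $Y_t$ be the signal $t$ steps down the tail. Then $Y_t=\gamma(Y_{t-1}+Y_{t+1})$ with $Y_d=0$, and induction from the tip gives $Y_t\le Y_{t-1}/2$. So at every such gain the R-distance circuit needs more than $d-3$ bits to choose correctly at the next-to-last node. ∎

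**Example 2.2 (Width $N$ is enough).** Give each goal $g$ a private layer of units, wired with weight 1 along a shortest-path tree toward $g$. Let node $j$ inject $1-D_{gj}/d$ into that layer. Then $Z_{gj}=1-D_{gj}/d$, and the circuit is exact at $\log(2d)$ bits. Since $N\le\Delta^{d+1}$, a strong lower bound can only hold for widths below $\Delta^{d+1}$. ∎

Write

$$\mu=\min\{d,1/\varepsilon\},$$

with $\mu=d$ when $\varepsilon=0$. We claim that the worst-case cost is of order $d\mu\log\Delta$ bits for every width from $1$ to $\Delta^{cd}$.

## 3 The R-distance at finite precision

Theorem 4 of [1] shows that the signal increases along a greedy walk. Keeping track of the rate of increase bounds the length of the walk.

**Theorem 1.** *Let $\Delta\ge2$ and $0\le\varepsilon\le1$. On any graph of diameter at most $d$ and out-degree at most $\Delta$, the R-distance circuit with gain $\gamma=(2\Delta)^{-(2\mu+1)}$ has stretch $1+\varepsilon$ at $4d\mu\log(2\Delta)$ bits.*

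*Proof.* At most $\Delta^t$ walks of length $t$ leave any node, and $\gamma\Delta\le1/2$. The power series of $\mathbf Y$ therefore gives $\gamma^{D_{gi}}\le Y_{gi}\le2$. Take $\mathbf Z=\mathbf Y/2$ and $\delta=\gamma^d/2$. This corresponds to $1+d(2\mu+1)\log(2\Delta)\le4d\mu\log(2\Delta)$ bits.

For $i\ne g$ we have $Y_{gi}=\gamma\sum_jY_{gj}A_{ji}$. So the largest value $Y^*$ among the successors of $i$ satisfies $Y^*\ge Y_{gi}/(\gamma\Delta)\ge2\gamma^d$. A $\delta$-greedy step reaches a node $j$ with

$$Y_{gj}\ge Y^*-\gamma^d\ge Y^*/2\ge(2\Delta)^{2\mu}\,Y_{gi}.$$

If a walk starts at distance $D\ge1$ and makes $t$ steps, then $(2\Delta)^{2\mu t}\gamma^D\le2<2\Delta$. Hence $2\mu t<(2\mu+1)D+1$, and so $t<D+D/\mu$. For $\mu=d$ this gives $t\le D$. Otherwise it gives $t<(1+\varepsilon)D$. ∎

## 4 Circuits with one unit per node

Why should tuning ever fail? A goal that can be reached by several routes has to weigh those routes in a fixed way, whereas different starting points rank them differently. The following construction turns this conflict into exponential decay. It does not keep the degree bounded.

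**Theorem 2.** *For every integer $L\ge1$ there is an undirected graph with $O(L^3)$ nodes and diameter $O(L)$ on which a linear circuit of width one can be exact at $b$ bits only if $b>(L-1)/2$.*

*Proof.* The *hubs* are the triples $a\in\mathbb Z_{\ge0}^3$ with sum $L$. For each triple $m\in\mathbb Z_{\ge0}^3$ with sum $L-1$, add a node $m$ adjacent to the three hubs $m+e_1,m+e_2,m+e_3$. These three hubs receive different colors under the coloring $a\mapsto a_2+2a_3 \bmod 3$.

A *start* $x$ assigns to each hub a level $\ell_x(a)\in\{0,\dots,L\}$ and a sign $\sigma_x(a)$. It is a node with two neighbors $x^+$ and $x^-$, and $x^{\sigma_x(a)}$ is joined to $a$ by a private path of length $L+\ell_x(a)$. We use 15 starts:

- Three *main* starts $x_1,x_2,x_3$, where $x_j$ has level $L-a_j$ and sign $(-1)^{L-a_j}$ at hub $a$.
- Twelve *auxiliary* starts. Each gives one color the level 0 and the sign $+$. It gives the other two colors the level 1 and one of the four possible pairs of signs.

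A move between two hubs through a node $m$ costs 2 steps and changes any level by at most 1. A move through the private paths of a start costs at least $2L$ steps and changes any level by at most $L$. So the only shortest path from $x$ to a hub is the direct one. The only shortest path from $x$ to $m$ passes through the neighbor of $m$ with the lowest level, which is unique for all 15 starts.

Suppose a circuit is exact at $b$ bits. Put $\delta=2^{-b}$ and $u_x(g)=Z_{g,x^+}-Z_{g,x^-}$. Then $\delta<\sigma_x(a)u_x(a)\le2$ for every hub $a$. In particular, each hub has a nonzero read-out weight.

Exactness is a finite set of strict inequalities, so after a small perturbation and rescaling we may assume $W_{mm}\ne1$ for all $m$. For an input at $x^\pm$, the activity at $m$ is then a fixed combination of the activities at its three hubs. Thus

$$u_x(m)=\sum_{j=1}^3c_{mj}\,u_x(m+e_j),$$

with coefficients that do not depend on $x$.

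Every $c_{mj}$ is positive. Indeed, take the auxiliary start that has $m+e_j$ at level 0 and whose signs make the other two terms nonpositive. For that start $u_x(m)$ must be positive.

Now let $\{j,j',j''\}=\{1,2,3\}$ and $U_j(a)=|u_{x_j}(a)|$. For the start $x_j$, the hub $m+e_j$ must outweigh the other two, which have the opposite sign. The inequality of arithmetic and geometric means gives

$$c_{mj}U_j(m+e_j)>2\sqrt{c_{mj'}c_{mj''}\,U_j(m+e_{j'})\,U_j(m+e_{j''})}.$$

Multiply over $j$, which cancels the coefficients, and then over all $L(L+1)/2$ nodes $m$:

$$\prod_{j}\prod_aU_j(a)^{\,\mathbf 1[a_j>0]-\frac12\mathbf 1[a_{j'}>0]-\frac12\mathbf 1[a_{j''}>0]}>8^{L(L+1)/2}.$$

For each $j$ the exponents sum to zero. The negative ones occur where $a_j=0$, and they sum to $-L$. So the left side is at most $(2/\delta)^{3L}$, and $b+1>(L+1)/2$. ∎

## 5 Wide circuits

The argument above breaks down once a hub has several units. It also loses only a constant factor per level, whereas matching Theorem 1 requires a factor $\Delta^{\Omega(d)}$ per level. Our main result overcomes both problems.

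**Theorem 3.** *There are absolute constants $c>0$ and $d_0$ with the following property. For all integers $\Delta\ge3$ and $d\ge d_0$, and all $0\le\varepsilon\le10^{-4}$, there is an undirected graph of degree at most $\Delta$ and diameter at most $d$ on which a linear circuit of width at most $\Delta^{cd}$ can have stretch $1+\varepsilon$ at $b$ bits only if*

$$b\ge c\,d\,\min\{d,1/\varepsilon\}\,\log\Delta .$$

The graph will have few edges between its starts and its goals, which limits the rank of the signal. The correct first step will be decided by a long sequence of tests. We show that each group of 100 tests shrinks the signal for most of the undecided goals by a large factor.

### 5.1 A sequence of singularity tests

Let $q\ge256$ be a power of two, and put $r=q^{32}$. Let $\Gamma$ be the additive group of $15\times15$ matrices over $\mathbb F_q$, and let $\Omega=\Gamma^{100}$. Averages, norms, convolutions and Fourier coefficients on these groups refer to the uniform probability measure $\mathbb P$. A uniform element of $\Gamma$ is singular with probability at most $\sum_{i=1}^{15}q^{-i}<1/(q-1)$.

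For $z=(z_1,\dots,z_{100})\in\Omega$, define

$$\chi(z)=\begin{cases}(-1)^i,&\text{if $i$ is the first index with $z_i$ singular},\\0,&\text{if all $z_i$ are invertible}.\end{cases}$$

**Lemma 1.** *There are real functions $\Psi_{99},\Psi_{100}$ on $\Omega$, with all Fourier coefficients at most $2q^{-105}$ in modulus, such that every $w:\Omega\to[-1,1]$ with $\chi w\ge0$ satisfies*

$$\big|\mathbb E[w\,\mathbf 1_{\chi=0}]\big|\le\big|\mathbb E[\Psi_{99}w]\big|+\big|\mathbb E[\Psi_{100}w]\big|+(4/q)^{99}.$$

*Proof.* See Appendix A. ∎

We will twice use a standard fact [3]. A compact set that spans a space of dimension $\rho$ contains $\rho$ elements such that every element of the set is a combination of them with coefficients in $[-1,1]$. To see this, choose the elements to maximize the absolute determinant and apply Cramer's rule. We call them a *maximal basis*.

### 5.2 One stage of tests costs a factor $q$

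**Lemma 2.** *Let $V$ be a space of real functions on $\Omega$ of dimension at most $r$, and let $S\subseteq\Omega$. For each $x\in\Omega$ there is a set $S'(x)\subseteq\{y\in S:\chi(x-y)=0\}$ such that:*

*(a) If $f\in V$ satisfies $|f(y)|\le1$ and $\chi(x-y)f(y)\ge0$ for all $y\in S$, then $|f|\le1/q$ on $S'(x)$.*

*(b) For uniform $x$, the expected measure of $S\setminus S'(x)$ is at most $102/q$.*

*Proof.* Let $\mathcal F_x$ be the set of functions $f$ that satisfy the hypothesis of (a), and let $S_x=\{y\in S:\chi(x-y)=0\}$. Define

$$S'(x)=\{y\in S_x:\ |f(y)|\le1/q\ \text{ for all } f\in\mathcal F_x\}.$$

Then (a) holds, and it remains to prove (b).

Let $V_2$ be the span of the functions $\mathbf 1_Sf$ and $\mathbf 1_Sff'$ with $f,f'\in V$. It has dimension at most $2r^2$ and does not depend on $x$. Choose an orthonormal basis $w_1,w_2,\dots$ of $V_2$, and for $t\in\{99,100\}$ put

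$$\alpha_t(x)=\Big(\sum_j(\Psi_t*w_j)(x)^2\Big)^{1/2}.$$

Then $|(\Psi_t*w)(x)|\le\alpha_t(x)$ for every $w\in V_2$ with $\|w\|_2\le1$. Parseval's identity gives $\mathbb E\alpha_t^2\le2r^2(2q^{-105})^2$, so $\mathbb E\alpha_t\le3rq^{-105}$.

For $f\in\mathcal F_x$, consider the two functions

$$w_\pm=\tfrac12\mathbf 1_S\,f\,(1\pm f).$$

They lie in $V_2$, take values in $[-1,1]$, and satisfy $\chi(x-y)w_\pm(y)\ge0$. Their difference is $\mathbf 1_Sf^2$. Applying Lemma 1 to $z\mapsto w_\pm(x-z)$ yields

$$\mathbb E_y[\mathbf 1_{S_x}f^2]\le\alpha(x):=2\alpha_{99}(x)+2\alpha_{100}(x)+2(4/q)^{99}. \tag{2}$$

The restrictions to $S$ of the functions in $\mathcal F_x$ form a compact set. Let $f_1,\dots,f_\rho$, with $\rho\le r$, be a maximal basis of it. By the Cauchy–Schwarz inequality, every $f\in\mathcal F_x$ satisfies $f^2\le r\sum_jf_j^2$ on $S$. Eqn 2 and Markov's inequality then give $\mathbb P(S_x\setminus S'(x))\le q^2r^2\alpha(x)$. The average of this bound over $x$ is at most

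$$12\,q^2r^3q^{-105}+2\,q^2r^2(4/q)^{99}=12q^{-7}+2\cdot4^{99}q^{-33}\le1/q,$$

because $q\ge4^4$.

Finally, $x-y$ is uniform for each $y$. So the expected measure of $S\setminus S_x$ is at most $100/(q-1)\le101/q$. ∎

The set $S'(x)$ works for all admissible $f$ at once. This is what lets us repeat the lemma with fresh randomness, although the function $f$ that interests us depends on all later stages.

### 5.3 Many stages

Fix an integer $1\le T\le q/256$. A **list** is a tuple $x=(x^1,\dots,x^T)\in\Omega^T$. For $y\in\Omega$, test the matrices $x^\tau_i-y_i$ in increasing order of the number $100(\tau-1)+i$. The **level** $\ell(x,y)$ is the number of the first singular matrix. If none is singular, set $\ell(x,y)=100T+1$.

Put $Q=rq^2|\Omega|=q^\kappa$, where $\kappa=22534$.

**Lemma 3.** *There is a set $X$ of at most $Q$ lists such that every real $X\times\Omega$ matrix $\mathbf M$, of rank at most $r$ and with entries in $[-1,1]$, has an entry with*

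$$(-1)^{\ell(x,y)}M_{xy}\le3q^{-T}.$$

*Proof.* Let $V$ be a space of functions on $\Omega$ of dimension at most $r$. Call a list $x$ *hard for $V$* if some $y\in\Omega$ has the following property: every $f\in V$ with $|f|\le1$ and $(-1)^{\ell(x,\cdot)}f\ge0$ on all of $\Omega$ satisfies $|f(y)|\le q^{-T}$.

**A uniform list is hard with probability at least $1/2$.** Start with $S_0=\Omega$. Obtain $S_\tau$ by applying Lemma 2 to $S_{\tau-1}$ and $x^\tau$. The set $S_{\tau-1}$ is independent of $x^\tau$, so

$$\mathbb E\,\mathbb P(S_T)\ge1-102T/q\ge1/2.$$

Hence $S_T$ is nonempty with probability at least $1/2$.

For $y\in S_{\tau-1}$, all tests before stage $\tau$ found invertible matrices. Since 100 is even, $\chi(x^\tau-y)$ is then either $0$ or $(-1)^{\ell(x,y)}$. Let $f$ be as in the definition of hardness. If $|f|\le q^{-(\tau-1)}$ on $S_{\tau-1}$, then Lemma 2(a), applied to $q^{\tau-1}f$, gives $|f|\le q^{-\tau}$ on $S_\tau$. By induction, any $y\in S_T$ shows that $x$ is hard.

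**A few lists serve for all discretized spaces.** Let $K=rq^T$. Let $\mathcal V$ be the family of spaces spanned by $r$ functions with values in $K^{-1}\mathbb Z\cap[-1,1]$. Because $\log(2K+1)<q^2$,

$$|\mathcal V|\le(2K+1)^{r|\Omega|}<2^Q.$$

Draw $Q$ independent uniform lists. For a given $V$, the probability that none is hard is at most $2^{-Q}$. So some outcome $X$ contains a hard list for every $V\in\mathcal V$.

**Rounding.** Suppose that $(-1)^{\ell(x,y)}M_{xy}>3q^{-T}$ for all entries. Take a maximal basis of the rows of $\mathbf M$, and round its entries toward zero to multiples of $1/K$. The rounded rows span some $V\in\mathcal V$. Every row of $\mathbf M$ lies entrywise within $r/K=q^{-T}$ of an element of $V$.

Take a row $x$ that is hard for $V$, and let $f$ be half of that element. Then $|f|\le1$ and $(-1)^{\ell(x,\cdot)}f>q^{-T}$ everywhere. This contradicts hardness. ∎

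### 5.4 The graph

**Lemma 4.** *Let $q$, $T$ and $Q$ be as above. Let $\Delta\ge3$, $\lambda\ge1$ and $h$ be integers with $(\Delta-1)^h\ge Q$, and put*

$$\Lambda=4h+2+\lambda(100T+2).$$

*There is an undirected graph of degree at most $\Delta$ and diameter at most $12\Lambda$ with the following property. For every linear circuit of width at most $q$ and every $\delta\ge6q^{-T}$, some $\delta$-greedy walk from a node $x$ to a goal $y$ has not arrived after $D_{yx}+\lambda-1$ steps.*

*Proof.* **Hubs.** The hubs are the triples $(i,v,v')$ with $1\le i\le100$, $v,v'\in\mathbb F_q^{15}$ and $v\neq0$, together with one default hub $*$. There are at most $100q^{30}$ of them.

- An element $y\in\Omega$ *uses* $(i,v,v')$ if $y_iv=v'$. It also uses $*$.
- A list $x\in X$ *uses* $(i,v,v')$ if $x^\tau_iv=v'$ for some $\tau$. It does so at level $100(\tau-1)+i$, for the least such $\tau$. It also uses $*$, at level $100T+1$.

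The matrix $x^\tau_i-y_i$ is singular exactly when $x^\tau_iv=y_iv$ for some $v\ne0$. Therefore $\ell(x,y)$ is the lowest level at which $x$ uses a hub that $y$ also uses.

**Construction.** A *fan* is a complete rooted tree of depth $h$ in which each inner node has $\Delta-1$ children. It has at least $Q$ leaves. Take the following disjoint trees:

- For each $x\in X$, a *start tree*. It consists of a node $x$ adjacent to the roots $x^+$ and $x^-$ of two fans.
- For each $y\in\Omega$, a *goal tree*. It is a fan with root $y$.
- For each hub, a *hub tree*. It consists of a left fan and a right fan, whose roots are joined by an edge called a *bridge*.

Connect these trees by private paths, called *links*, using each leaf at most once:

- If $x$ uses a hub at level $\ell$, join a leaf of that hub's left fan to a leaf below $x^+$ when $\ell$ is even, or below $x^-$ when $\ell$ is odd. This link has length $\Lambda+\lambda\ell$.
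- If $y$ uses a hub, join a leaf of that hub's right fan to a leaf below $y$. This link has length $\Lambda$.

No fan needs more than $Q$ leaves, and all degrees are at most $\Delta$.

Each tree has diameter at most $\Lambda$, and each link has length between $\Lambda$ and $2\Lambda$. Every start tree and goal tree is linked to the hub $*$, and every hub is linked to some goal tree. So every node is within $6\Lambda$ of a fixed node in the tree of $*$, and the diameter is at most $12\Lambda$.

**Distances.** A simple path from $x$ to $y$ traverses at least two links. If it traverses exactly two, it passes through a hub used by both $x$ and $y$. When $x$ uses that hub at level $\ell$, the path has length

$$2\Lambda+4h+2+\lambda\ell\le3\Lambda-\lambda.$$

If it traverses more than two links, it has length at least $3\Lambda$. Hence $D_{yx}=2\Lambda+4h+2+\lambda\ell(x,y)$. The correct first step is $x^+$ if $\ell(x,y)$ is even, and $x^-$ if it is odd. Every simple path to $y$ that begins with the other step has length at least $D_{yx}+\lambda$.

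**Rank.** Deleting the bridges separates a left part, containing the start trees, from a right part, containing the goal trees. Let $\mathbf P$ be the coordinate projection onto the units in the left part, and let $\mathbf B=\mathbf I-\mathbf W$. The matrix $\mathbf{PB}-\mathbf{BP}$ has nonzero rows only for units at the ends of bridges. So its rank is at most $2q\cdot100q^{30}\le r$.

For $j$ on the left and $y$ on the right we have $\mathbf P\vec p_j=\vec p_j$ and $\mathbf P\vec o_y=0$. Thus

$$Z_{yj}=\vec o_y^{\,\top}(\mathbf B^{-1}\mathbf P-\mathbf P\mathbf B^{-1})\vec p_j=\vec o_y^{\,\top}\mathbf B^{-1}(\mathbf{PB}-\mathbf{BP})\mathbf B^{-1}\vec p_j .$$

It follows that the matrix

$$M_{xy}=\tfrac12\big(Z_{y,x^+}-Z_{y,x^-}\big)$$

has rank at most $r$. Its entries lie in $[-1,1]$.

**A bad walk.** By Lemma 3, there are $x$ and $y$ for which the signal at the correct successor of $x$ exceeds that at the wrong one by at most $6q^{-T}\le\delta$. Consider the walk from $x$ that always takes the wrong step at $x$, and takes a fixed best successor at every other node. This walk is $\delta$-greedy. Either it cycles forever, or it reaches $y$ along a simple path of length at least $D_{yx}+\lambda$. ∎

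### 5.5 Choice of parameters

*Proof of Theorem 3.* Set

$$h=\lfloor d/256\rfloor,\qquad\lambda=\lfloor\varepsilon d\rfloor+1,\qquad T=\lfloor\mu/10^4\rfloor,$$

and let $q$ be the largest power of two with $q^\kappa\le(\Delta-1)^h$.

Since $\Delta-1\ge\sqrt\Delta$, there is an absolute constant $c_1>0$ such that $\log q\ge c_1d\log\Delta$ once $d_0$ is large enough. After enlarging $d_0$ we also have $q\ge256d$ and $\mu\ge10^4$. Then $1\le T\le q/256$ and $T\ge\mu/(2\cdot10^4)$.

Because $\lambda\le2d/\mu$,

$$\Lambda\le\frac d{64}+2+\frac{204\,d}{10^4}\le\frac d{12}.$$

So the graph of Lemma 4 has diameter at most $d$.

Suppose a circuit of width at most $q$ has stretch $1+\varepsilon$ at $b$ bits. Then every $2^{-b}$-greedy walk from $x$ to $y$ takes at most $D_{yx}+\varepsilon d<D_{yx}+\lambda$ steps. Lemma 4 forces $2^{-b}<6q^{-T}$. Therefore

$$b>T\log q-3\ge\tfrac12T\log q\ge\frac{c_1}{4\cdot10^4}\,d\mu\log\Delta .$$

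Take $c=c_1/(4\cdot10^4)$, and note that $\Delta^{cd}\le q$. ∎

The same construction gives a bound in terms of the number of nodes.

**Corollary 3.1.** *There is an absolute constant $c'>0$ such that, for infinitely many $N$, some undirected graph with $N$ nodes and degree at most 3 admits no linear circuit of width at most $N^{c'}$ that is exact at $N^{c'}$ bits.*

*Proof.* Apply Lemma 4 with $\Delta=3$, $\lambda=1$, $h=\kappa\log q$ and $T=q/256$. The graph has $O(Q)$ fans of size $O(Q)$, and $O(Q^2)$ links of length $O(q)$. So $q\le N\le q^{2\kappa+2}$ for large $q$. An exact circuit of width at most $q$ needs more than $T\log q-3$ bits, and this exceeds $q$ for large $q$. Take $c'=1/(2\kappa+2)$. ∎

## 6 Discussion

### 6.1 Related work

The central finding here is that the precision cost of the R-distance belongs to linear circuits of limited width as a class. That the resolvent recovers graph distances at small gain was shown by Chebotarev [4] and by Crane, Weischedel and Wardetzky [5]. Jing and Meister [1] identified the conflict between gain and precision, and Zhang et al. [6] studied navigation with noisy signals in a neural model. For $\varepsilon=0$, the order of the bound in Theorem 1 is already implicit in [1]. These studies analyze particular signals. We know of no earlier lower bound on the precision of navigation that covers arbitrary synapses.

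The proof of Theorem 3 draws on complexity theory. Beigel [7] showed that an alternating sequence of tests, the ODD-MAX-BIT function, forces exponentially large weights in polynomials of low degree. Podolskii and Proskurin [8] extended this to sparse inputs. Thaler [9] gave a dual construction for such sequences with a general inner test, and the telescoping sum in Appendix A follows that idea. The Fourier analysis of singular matrices is also known. It was used for communication bounds by Sun and Wang [10] and by Sherstov and Storozhenko [11]. The sampling step in Lemma 3 is the Occam argument of learning theory [12].

Those results do not by themselves give Theorem 3, because a tuned circuit need not compute a polynomial of low degree in the tests. Lower bounds that allow arbitrary features in any dimension are available through the margin [13, 14]. But every $N\times N$ sign matrix has margin at least $N^{-1/2}$, so such bounds certify only $O(\log N)=O(d\log\Delta)$ bits. Much larger precision can be forced for point configurations in a fixed dimension [15], but wide circuits supply extra dimensions. The $d^2\log\Delta$ law rests on the rate in Lemma 3. A fixed power of the matrix size is lost every 100 levels, while the rank is allowed to exceed the number of hubs by a polynomial factor.

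A different line of work asks how large the *edge lengths* of a weighted graph must be to preserve its shortest paths [16, 17]. There the paths are compared by sums of lengths. In our setting the graph is unweighted, and the cost arises from imitating a minimum with a linear signal.

### 6.2 Applications

The proof uses the circuit only to bound the rank of $\mathbf M$. So Theorem 3 also applies to any signal matrix of rank at most $\Delta^{cd}$, such as inner products of place codes of that dimension, with no restriction on wiring. Within this range, neither inhibition nor a learning rule for the synapses can remove the worst-case cost.

A designer has several ways out. One is to accept longer paths. For $1/d\le\varepsilon\le10^{-4}$, Theorems 1 and 3 show that the worst-case number of bits falls in proportion to $1/\varepsilon$. Another is to exploit a special class of graphs, as on trees. A third is nonlinearity: units that take the minimum of their inputs can represent the distances themselves with $O(\log d)$ bits.

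Our bounds concern a greedy agent facing additive noise, measured against the largest signal. They do not bound the word length of a floating-point format, whose exponent covers a large range cheaply. Also, the constant in Theorem 3 is tiny and its graphs are enormous. It rules out a general asymptotic improvement, but it does not predict performance in a laboratory maze. Theorem 2 shows that, with one unit per node, exponential decay is already unavoidable on graphs of moderate size.

## Appendix A: Proof of Lemma 1

Write $n=15$, $s=100$, $\beta=q^{-n(n-1)/2}=q^{-105}$ and $\eta=4/q$. Let $J$ be the indicator function of the invertible matrices in $\Gamma$.

### A.1 A single test

We first construct a function

$$\phi=J+\phi^+-\phi^- \tag{3}$$

on $\Gamma$ with three properties: $\phi^+$ and $\phi^-$ are nonnegative and supported on singular matrices, $\|\phi^+\|_1\le\eta$, and $|\hat\phi|\le\beta$ everywhere.

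For $0\le i\le n$, choose a uniform $i$-dimensional subspace $U\subseteq\mathbb F_q^n$, and then a uniform matrix $z$ with $zU=0$. Let $\nu_i$ be the density of $z$ relative to the uniform measure. Thus $\nu_0=1$, and $\nu_i$ is supported on singular matrices for $i\ge1$.

The characters of $\Gamma$ are $z\mapsto\omega\big(\sum_{a,a'}\xi_{aa'}z_{aa'}\big)$, where $\xi\in\Gamma$ and $\omega$ is a fixed nontrivial additive character of $\mathbb F_q$. Given $U$, the rows of $z$ are independent and uniform in $U^\perp$. So the character has mean 1 if all rows of $\xi$ lie in $U$, and mean 0 otherwise. For $\xi$ of rank $\rho$, this gives

$$\hat\nu_i(\xi)=\prod_{a=0}^{\rho-1}\frac{q^i-q^a}{q^n-q^a},$$

which is a polynomial of degree $\rho$ in $q^i$. Now define coefficients $\zeta_i$ and the function $\phi$ by

$$\Pi(u)=\prod_{a=0}^{n-1}(1-q^{-a}u)=\sum_{i=0}^n\zeta_iu^i,\qquad\phi=\sum_{i=0}^n\zeta_i\nu_i .$$

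For $0\le e<n$ we have $\sum_i\zeta_i(q^i)^e=\Pi(q^e)=0$. Hence $\hat\phi(\xi)=0$ when $\rho<n$. When $\rho=n$, only $i=n$ contributes, and $|\hat\phi(\xi)|=|\zeta_n|=\beta$.

Since $\zeta_0=1$, we have $\phi=1$ on invertible matrices. Let $\phi^+$ and $\phi^-$ be the positive and negative parts of $\phi$ on singular matrices, so that Eqn 3 holds.

Put $\sigma=\sum_{a=1}^{n-1}q^{-a}<1/(q-1)$. The $\zeta_i$ alternate in sign, and $\zeta_1=-(1+\sigma)$. Therefore

$$\sum_{i\ge2}|\zeta_i|=\Pi(-1)-2-\sigma\le2e^\sigma-2-\sigma\le2\sigma .$$

On singular matrices, $\phi\le1+\sum_{i\ge2}|\zeta_i|\nu_i$. So $\|\phi^+\|_1\le3/(q-1)\le\eta$.

### A.2 A sequence of tests

For $t\in\{s-1,s\}$, define

$$\Psi_t=\sum_{i=1}^t(-1)^{t-i}\,J^{\otimes(i-1)}\otimes\phi\otimes(\phi^+)^{\otimes(t-i)}\otimes J^{\otimes(s-t)} .$$

Fourier coefficients multiply under tensor products, and $|\hat J|\le1$ and $|\widehat{\phi^+}|\le\eta$. Hence $|\hat\Psi_t|\le\beta\sum_{i=1}^t\eta^{t-i}\le2\beta$, as required.

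Next, define the nonnegative functions

$$E_i=J^{\otimes i}\otimes(\phi^+)^{\otimes(t-i)}\otimes J^{\otimes(s-t)},\qquad F_i=J^{\otimes(i-1)}\otimes\phi^-\otimes(\phi^+)^{\otimes(t-i)}\otimes J^{\otimes(s-t)} .$$

By Eqn 3, the $i$-th tensor product in $\Psi_t$ equals $E_i+E_{i-1}-F_i$. The terms $E_i$ telescope, and $E_t=\mathbf 1_{\chi=0}$. This leaves

$$(-1)^t\,\mathbf 1_{\chi=0}=(-1)^t\Psi_t+E_0+\sum_{i=1}^t(-1)^iF_i .$$

Multiply by $w$ and average. The function $F_i$ is supported where $\chi=(-1)^i$, so each term of the last sum contributes a nonnegative amount. Also $\|E_0\|_1\le\eta^t\le\eta^{s-1}$. Thus

$$(-1)^t\,\mathbb E[w\,\mathbf 1_{\chi=0}]\ge-\big|\mathbb E[\Psi_tw]\big|-\eta^{s-1}.$$

The two values of $t$ have opposite parity, so together they prove the lemma. ∎
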